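# Families of Natarajan dimension d that are large on every subset

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be a family of functions from an infinite set to $\{1,\dots,k\}$, of Natarajan dimension at most $d$. How many restrictions can $\mathcal F$ have on *every* $n$-point subset? For fixed $k,d$ and $n\to\infty$, we show that the maximum is $(h_d(k)+o(1))\binom nd$, where
$$c_d\,k^{3d/2-4\sqrt{d\ln d}-3}\le h_d(k)\le k^{3d/2}$$
and $c_d>0$ depends only on $d$. The Haussler–Long bound gives only exponents between $d$ and $2d$. The hypergraph bound of Fischer and Matoušek turns out to be the right order of magnitude for this problem precisely when $d\le2$. For $d=1$ we find the exact maximum for all $n$ whenever $k$ is the number of points of a projective plane.

## 1 Introduction

Write $[k]=\{1,\dots,k\}$, and let $k\ge2$ and $d\ge1$. For a family $\mathcal F$ of functions $X\to[k]$ and $A\subseteq X$, let $\mathcal F|_A$ be the set of restrictions to $A$. An *$s$-box* is a Cartesian product in which $s$ factors have two elements and any other factors have one. The *Natarajan dimension* of $\mathcal F$ [11], below just its *dimension*, is the largest size of a set $A$ such that $\mathcal F|_A$ contains an $|A|$-box.

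For $k=2$, Sauer's lemma [14] bounds the number of restrictions to $n$ points by $\sum_{i\le d}\binom ni$. This is tight in a strong sense: one family on an infinite set can attain the bound on all finite subsets simultaneously. Such families are known as maximum classes (see [6]).

For general $k$, Haussler and Long [9] proved the upper bound $\sum_{i\le d}\binom ni\binom k2^i$ and gave an example of size $\sum_{i\le d}\binom ni(k-1)^i$. This example is extremal for the related DS dimension [8], but not for the Natarajan dimension. Let $g_d(k)$ be the largest size of a subset of $[k]^{d+1}$ with no $(d+1)$-box. Fischer and Matoušek [5] constructed families of size $\Omega_d(g_d(k)n^d)$, and they found the exact maximum $3n$ for $k=3$, $d=1$.

Later, Coulter, Matthews and Timmons [2] found, for infinitely many $k$, families of dimension 1 on three points with $(1-o(1))k^{5/3}$ members (see also [4]). Placing these on disjoint triples as in [5], and taking a product of $d$ copies, gives size $\Omega_d(k^{5d/3}n^d)$ for these $k$ and large $n$.

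The two constructions in [5] behave quite differently under restriction. The ternary family has $3m$ restrictions on every $m$ points, so it resembles a maximum class. The general construction has large subsets on which it is no bigger than the example of Haussler and Long. This suggests asking how large a family can be everywhere. Define
$$h(n,k,d)=\max_{\mathcal F}\ \min_{|A|=n}\ \bigl|\mathcal F|_A\bigr|,$$
where $\mathcal F$ ranges over the $k$-valued families of dimension at most $d$ on infinite sets. By compactness, domains of a sufficiently large finite size, depending on $n,k,d$, give the same value.

In this note we show that the limit $h_d(k)=\lim_{n\to\infty}h(n,k,d)/\binom nd$ exists, and we estimate it. The results of [9] give $(k-1)^d\le h_d(k)\le\binom k2^d$. We prove that the exponent of $k$ is at most $3d/2$ (Proposition 2) and at least $(3/2-o(1))d$ as $d\to\infty$ (Proposition 7). In particular, for large $k$, the size obtained above from [2] cannot be maintained on all subsets of an infinite domain.

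The closest earlier work that we know concerns two-valued functions on indiscernible sequences in model theory. Guingona and Hill [7], answering a question from [1], proved that the exponent of $n$ is an integer in that setting, and Johnson [10] related it to maximum classes. Our reduction to piecewise constant functions follows the idea of [7]. The new issue is the dependence on $k$.

Section 4 contains sharper results for small $d$. We show that $h_1(k)\sim g_1(k)\sim k^{3/2}$ and $h_2(k)=\Theta(g_2(k))$. If $k=q^2+q+1$ and a projective plane of order $q$ exists, then
$$h(n,k,1)=k+(n-1)qk .$$
The value $3n$ is the degenerate case $q=1$. For $d=1$, the constant $h_1(k)$ also bounds the growth rate on random samples from any fixed distribution, provided the family is countable and measurable.

For $d\ge3$, the number $h_d(k)$ exceeds $g_d(k)$ by a power of $k$ (Proposition 9), but we do not determine its exact exponent.

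**Problem 1** *What is the order of magnitude of $h_3(k)$? Our bounds are $\Omega(k^4)$ and $k^{9/2}$.*

## 2 A General Upper Bound

**Proposition 2** *For all $k\ge2$ and $d\ge1$ there is an integer $h_d(k)\le k^{3d/2}$ such that*
$$h(n,k,d)=h_d(k)\binom nd+O_{k,d}(n^{d-1}).$$

We restate the problem in terms of words. For a nonempty set $L$ of finite words over $[k]$, let $L_n=L\cap[k]^n$. Call $L$ a *homogeneous language* if, for all $n\ge0$ and $i\in[n+1]$, deleting the $i$th letter maps $L_{n+1}$ onto $L_n$. Thus $L$ is closed under subsequences, and some letter can be inserted into any gap of any word, including the two ends. The *dimension* of $L$ is the largest $m$ such that $L_m$ contains an $m$-box.

**Lemma 3** *The number $h(n,k,d)$ is the maximum of $|L_n|$ over homogeneous languages $L$ over $[k]$ of dimension at most $d$.*

**Proof.** Let $\mathcal F$ have dimension at most $d$, and assume that its domain contains $\mathbb N$. Color each increasing $m$-tuple by the set of restrictions to it, viewed as a subset of $[k]^m$. Ramsey's theorem gives infinite sets $X_1\supseteq X_2\supseteq\cdots$ such that all $m$-tuples in $X_m$ have the same color $L_m$. Together with the empty word, these sets form a homogeneous language of dimension at most $d$, and $|L_n|\ge\min_{|A|=n}|\mathcal F|_A|$.

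Conversely, given $L$, take all infinite sequences whose prefixes belong to $L$. The restrictions of this family to any $n$ points form $L_n$. $\square$

A *template* of order $r$ is a sequence of letters $(a_0,b_1,a_1,\dots,b_r,a_r)$. Its *instances* are the words
$$a_0^{i_0}\,b_1\,a_1^{i_1}\cdots b_r\,a_r^{i_r},\qquad i_0,\dots,i_r\ge0,$$
and the parts $a_j^{i_j}$ are called *blocks*. The template *lies in* $L$ if all its instances belong to $L$.

Of the two letters $a_{j-1},a_j$, the one with odd index is the *odd neighbor* of $b_j$. A template is *proper* if every $b_j$ differs from its odd neighbor. Let $t(L)$ be the number of proper templates of order $d$ lying in $L$.

**Lemma 4** *Suppose that a proper template of order $r$ lies in a homogeneous language $L$. Let $V_j$ consist of $b_j$ and its odd neighbor. If $0\le i\le r$, and $i$ is even or $i=r$, then*
$$V_1\times\dots\times V_i\times\{a_i\}\times V_{i+1}\times\dots\times V_r\subseteq L .$$
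*In particular, $L$ has dimension at least $r$.*

**Proof.** For odd $j<r$, every word in $V_j\times V_{j+1}$ is a subsequence of $b_ja_ja_jb_{j+1}$. For odd $r$, both words in $V_r\times\{a_r\}$ are subsequences of $b_ra_ra_r$. Hence all the words in question are subsequences of the instance with all exponents 2. $\square$

**Lemma 5** *If $L$ is homogeneous and has dimension at most $d$, then $|L_n|=t(L)\binom nd+O_{k,d}(n^{d-1})$.*

**Proof.** Let $w\in L_n$. For any $N$, we can insert $kN$ letters into each of the $n+1$ gaps of $w$ and then keep $N$ equal letters in each gap, staying in $L$. Some choice $c_0,\dots,c_n$ of the kept letters occurs for infinitely many $N$. So the template $(c_0,w_1,c_1,\dots,w_n,c_n)$ lies in $L$ and has $w$ as an instance. While the template has a constant triple $(a_{j-1},b_j,a_j)$, replace that triple by one letter. The resulting template $T$ still lies in $L$ and has $w$ as an instance.

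Now replace every $b_j$ that equals its odd neighbor by its other neighbor. This gives a proper template $T'$ of the same order. It lies in $L$, because its instances are subsequences of instances of $T$. By Lemma 4, the order is at most $d$. Moreover, an instance of $T$ with all exponents at least 2 is an instance of $T'$, since each changed $b_j$ can be taken from the adjacent block.

A template of order $r$ has $\binom nr$ exponent vectors giving length $n$. Only $O_r(n^{r-1})$ of them have an exponent below 2. Hence all but $O_{k,d}(n^{d-1})$ words of $L_n$ are instances of proper templates of order $d$ lying in $L$. This proves the upper estimate.

For the lower estimate, consider an instance of a proper template with all exponents at least 2. Its maximal constant runs of length at least 2 contain exactly one block each. The blocks with odd index are entire runs, and every $b_j$ is adjacent to one of them. Therefore the word determines both the template and the exponents. $\square$

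Let $g_1^*(k)$ be the largest size of a set $G\subseteq[k]^2$ that contains the diagonal and no 2-box. Equivalently, it is the largest number of edges of a $K_{2,2}$-free bipartite graph with classes of size $k$ that has a perfect matching. By Reiman's bound [13],
$$g_1^*(k)\le g_1(k)\le \tfrac k2\bigl(1+\sqrt{4k-3}\bigr),\qquad\text{and so}\qquad g_1^*(k)-k\le k^{3/2}. \tag{1}$$

**Lemma 6** *If $G\subseteq[k]^2$ has no 2-box, then at most $g_1^*(k)-k$ words $xy\in G$ satisfy $x\ne y$ and $xx\in G$. The same holds with $yy$ in place of $xx$.*

**Proof.** Take these words together with the whole diagonal. Each row of the resulting set is either a row of $G$ or has a single element, so the set has no 2-box. The second statement is symmetric. $\square$

**Proof of Proposition 2.** By Lemmas 3 and 5, the asymptotic formula holds with $h_d(k)=\max t(L)$, the maximum being over homogeneous languages of dimension at most $d$. Fix such an $L$.

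A proper template of order $d$ lying in $L$ is determined by the letters $b_1,\dots,b_d$ and the letters $a_j$ with $j$ odd. Indeed, these letters determine $V_1,\dots,V_d$. Two possible values of $a_i$ for an even $i$ would then give a $(d+1)$-box by Lemma 4. For even $d$, this proves $t(L)\le k^{3d/2}$.

For odd $d$, fix the triples $(b_j,a_j,b_{j+1})$ with $j<d$ odd. There are at most $k^{3(d-1)/2}$ choices, and each determines $V_1,\dots,V_{d-1}$. The set
$$G=\{xy:\ V_1\times\dots\times V_{d-1}\times\{x\}\times\{y\}\subseteq L\}$$
has no 2-box. Lemma 4 with $i=d$ shows that $b_da_d\in G$ and $a_da_d\in G$. By Lemma 6 and (1), at most $k^{3/2}$ choices remain for $(b_d,a_d)$. $\square$

## 3 A General Lower Bound

Note that $h_d(k)$ is nondecreasing in $k$. The words with at most $d$ letters different from 1 show that $h_d(k)\ge(k-1)^d$.

**Proposition 7** *For every $d\ge1$ there is $c_d>0$ such that, for all $k\ge2$,*
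$$h_d(k)\ge c_d\,k^{3d/2-4\sqrt{d\ln d}-3}.$$

The upper bound suggests that the letters $b_j$ should be almost unrestricted, while half of the letters $a_j$ should determine the others. For the $a_j$ we use a Reed–Solomon code [12]. The next lemma supplies the $b_j$.

Put $u=\lceil4\sqrt{d\ln d}\,\rceil$. A *pattern* is a triple $(D,U,M)$, where $D,U\subseteq[d]$ are disjoint, $M$ is a set of disjoint pairs in $[d]\setminus(D\cup U)$, and
$$|D|\ge|U|+2u .$$
A set $R\subseteq[d]$ is *admissible* for the pattern if it is disjoint from $U$ and contains no pair of $M$.

**Lemma 8** *Let $d\ge2u+2$ and let $q$ be a prime. There is a set $B\subseteq\mathbb F_q^d$ of size $\Omega_d(q^{d-1})$ such that every pattern $(D,U,M)$ has an admissible set $R$ for which $B|_R$ contains no $|R\cap D|$-box.*

**Proof.** The assumption implies $d\ge2$ and $d>64\ln d$, so $d\ge45$.

A *test* is a pair $(R,s)$ with $R\subseteq[d]$ and $1\le s\le|R|$. Its *cost* is $\delta_s=s/(2^s-1)$. It *covers* a pattern if $R$ is admissible and $|R\cap D|=s$. We first find tests of total cost at most 1 that cover all patterns.

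Let $\theta=u/(2d)\le1/4$ and $\mu(R)=\theta^{|R|}(1-\theta)^{d-|R|}$. Select each test independently with probability $\min\{1,\,2^s\mu(R)/(4d^2)\}$. Since $\sum_R\mu(R)=1$ and $2^s\delta_s\le2s$, the expected total cost is at most $d(d+1)/(4d^2)\le1/2$. So the total cost is at most 1 with probability at least $1/2$.

Fix a pattern. From $|U|\le|D|$ we get $|U|+|M|\le d/2$. Therefore
$$\begin{aligned}
\sum_{R\text{ admissible}}2^{|R\cap D|}\mu(R)&=(1+\theta)^{|D|}(1-\theta)^{|U|}(1-\theta^2)^{|M|}\\
&\ge(1+\theta)^{2u}(1-\theta^2)^{d/2}\ \ge\ e^{\theta u-\theta^2d}\ =\ e^{u^2/(4d)}\ \ge\ d^4 .
\end{aligned}$$
The terms with $R\cap D=\emptyset$ contribute at most 1. If some covering test has selection probability 1, the pattern is certainly covered. Otherwise, it remains uncovered with probability at most $\exp(-(d^4-1)/(4d^2))\le e^{-d^2/5}$. There are at most $(d+2)^d$ patterns, and $(d+2)^de^{-d^2/5}<1/2$. Hence the desired collection of tests exists.

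For each test $(R,s)$ in the collection we apply the standard deletion argument. The number of $s$-boxes in $\mathbb F_q^R$ is at most $2^dq^{|R|+s}$. Keep each point independently with probability $p=2^{-d-1}q^{-\delta_s}$. The expected number of surviving $s$-boxes is at most
$$2^dq^{|R|+s}p^{2^s}\le \tfrac12\,pq^{|R|}.$$
Deleting a point from each, we obtain a set $H_{R,s}\subseteq\mathbb F_q^R$ of density at least $p/2$ with no $s$-box.

Translate the sets $H_{R,s}$ by independent uniformly random vectors. Let $B$ consist of all $\beta\in\mathbb F_q^d$ such that, for every test $(R,s)$ in the collection, $\beta|_R$ belongs to the translate of $H_{R,s}$. Then $B$ has the required property. There are at most $d2^d$ tests and their total cost is at most 1, so
$$\mathbf E|B|\ge q^d\prod_{(R,s)}2^{-d-2}q^{-\delta_s}=\Omega_d(q^{d-1}).\qquad\square$$

**Proof of Proposition 7.** If $d\le2u+1$, the claimed exponent is below $d$, and $h_d(k)\ge(k-1)^d$ suffices. So let $d\ge2u+2$. We may also assume that $k$ is large in terms of $d$. Choose a prime $q\ge d+1$ with $k/(4d+2)\le q\le k/(2d+1)$.

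Put $\kappa=\lfloor d/2\rfloor-u\ge1$. Let $C$ consist of the vectors $(P(0),\dots,P(d))$, where $P$ is a polynomial over $\mathbb F_q$ of degree less than $\kappa$. Then $|C|=q^\kappa$, and distinct members of $C$ agree in at most $\kappa-1$ places. Take $B$ from Lemma 8.

Our alphabet is $\{0,\dots,2d\}\times\mathbb F_q$, and the first component of a letter is its *level*. For each $\alpha=(\alpha_0,\dots,\alpha_d)\in C$ and $\beta\in B$, form the proper template with
$$a_j=(2j,\alpha_j),\qquad b_j=(2j-1,\beta_j).$$
Let $L$ consist of all subsequences of instances of these templates. It is homogeneous, because every gap of such a word lies inside or at an end of a possibly empty block, which can be lengthened. We have
$$t(L)\ge|C||B|=\Omega_d(k^{\kappa+d-1}),\qquad \kappa+d-1\ge\tfrac32d-4\sqrt{d\ln d}-3 .$$
It remains to show that $L$ has dimension at most $d$.

Suppose that $V_1\times\dots\times V_{d+1}\subseteq L$, with all $|V_i|=2$. For $i<i'$, $x\in V_i$ and $y\in V_{i'}$, we have $xy\in L$. Hence
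$$\text{$x$ has smaller level than $y$, or $x=y$ and this letter has even level.}\tag{2}$$
Call $V_i$ *flat* if its two letters have the same level. By (2), the level of a flat set occurs in no other $V_{i'}$. Regard each non-flat $V_i$ as an edge joining its two levels. By (2), these edges form vertex-disjoint increasing paths whose inner vertices are even.

*Some flat set has even level.* Otherwise, the interval of levels spanned by each $V_i$ contains an odd level. By (2), no odd level lies in two of these intervals. But there are $d+1$ intervals and only $d$ odd levels.

*Many letters have odd level.* Let $\sigma$ be the number of letters of odd level in $\bigcup_iV_i$. We choose a word $w$ in the box as follows. In flat sets we choose arbitrarily. In each path we omit one end, an odd one if possible, and from each edge we choose the letter farther from that end.

A path with $\ell$ edges and $o$ odd ends contributes $\ell$ distinct even levels to $w$ if $o\le1$, and $\ell-1$ if $o=2$. In both cases this is at least $\ell-o/2$. A flat set either contributes one even level or has two letters of odd level. Summing, $w$ uses at least $d+1-\sigma/2$ distinct even levels.

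Obtain $w'$ from $w$ by changing the choice in one flat set of even level. Both words belong to $L$. The corresponding vectors $\alpha,\alpha'\in C$ are distinct and agree in at least $d-\sigma/2$ places. Thus $d-\sigma/2\le\kappa-1$, which gives $\sigma\ge d+2u$.

*The odd levels form a pattern.* Identify level $2j-1$ with $j\in[d]$. Let $D$ consist of the odd levels of flat sets, let $U$ consist of the odd levels occurring in no $V_i$, and let $M$ consist of the edges with both ends odd. Then $\sigma=d+|D|-|U|$, so $(D,U,M)$ is a pattern.

Let $R$ be any admissible set. Each level in $R$ occurs in exactly one $V_i$, and different levels in $R$ occur in different sets $V_i$. So letters at these levels can be chosen independently in a word of the box. There are two choices at each level in $R\cap D$ and one at every other level in $R$. Consequently $B|_R$ contains an $|R\cap D|$-box. As this holds for every admissible $R$, it contradicts Lemma 8. $\square$

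For small $d$, a simple concatenation does better. It uses the estimate $h_1(k)=\Omega(k^{3/2})$, which is proved independently in Proposition 10.

**Proposition 9** *We have $h_d(k)=\Omega_d\bigl(k^{d+\lceil d/2\rceil/2}\bigr)$. In particular, $h_d(k)=\Omega_d(k^{d+1})$ for $d\ge3$.*

For comparison, Erdős [3] proved that $g_d(k)=O_d(k^{d+1-1/2^d})$.

**Proof.** Set $h_0(k)=1$, corresponding to the language of all powers of one letter. We claim that, for $e,e'\ge0$,
$$h_{e+e'+1}(3k)\ge k\,h_e(k)\,h_{e'}(k).\tag{3}$$
Take three disjoint alphabets of size $k$. Let $L$ and $L'$ be languages over the first and the third that attain $h_e(k)$ and $h_{e'}(k)$. Consider all words $vv'$ and $vcv'$, where $v\in L$, $v'\in L'$, and $c$ is a letter of the second alphabet. They form a homogeneous language with
$$\bigl(k\,h_e(k)h_{e'}(k)+o(1)\bigr)\binom n{e+e'+1}$$
words of length $n$.

In a product of two-element sets contained in this language, at most $e$ factors lie within the first alphabet and at most $e'$ within the third. There is at most one other factor. Indeed, two such factors would give a word in which a letter outside the first alphabet precedes a letter outside the third. This proves (3).

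Starting from $d=1$, apply (3) with $e'=1$ to reach all odd $d$, and then with $e'=0$ to reach all even $d$. $\square$

## 4 Tight Bounds for Special Cases

**Proposition 10** *For $n,k\ge2$,*
$$g_1^*(k)+(n-2)\bigl(g_1^*(k)-k\bigr)\le h(n,k,1)\le g_1(k)+(n-2)\bigl(g_1^*(k)-k\bigr).$$
*Hence $h_1(k)=g_1^*(k)-k$, which is $(1+o(1))k^{3/2}$ as $k\to\infty$. If $k=q^2+q+1$, where $q=1$ or $q$ is the order of a projective plane, then $h(n,k,1)=k+(n-1)qk$ for all $n\ge1$.*

**Proof.** For the lower bound, take $G\subseteq[k]^2$ of size $g_1^*(k)$ containing the diagonal and no 2-box. For each $ab\in G$ and each rational $\tau\in[0,1]$, take the function equal to $a$ on $[0,\tau)$ and to $b$ on $[\tau,1]$. The restrictions to any two points form $G$, so the dimension is 1. On any $n$ points there are exactly $k+(n-1)(|G|-k)$ restrictions. When $G$ is a 6-cycle, this is the ternary family of [5].

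For the upper bound, let $L$ be homogeneous of dimension at most 1. A nonconstant word in $L_n$ begins with $a^ib$, where $a\ne b$ and $1\le i\le n-1$. Every later letter $c$ satisfies $ac,bc\in L_2$, and there is at most one such $c$. So $(a,b,i)$ determines the word.

The constant words and the words with $i=1$ are determined by their first two letters, so together they number at most $|L_2|\le g_1(k)$. For each $i\ge2$ we have $aa,ab\in L_2$, and Lemma 6 leaves at most $g_1^*(k)-k$ words.

The incidence graph of a projective plane of order $q$, or the 6-cycle if $q=1$, is regular and hence has a perfect matching. It attains Reiman's bound in (1), so $g_1^*(k)=g_1(k)=(q+1)k$. This gives the exact formula, the case $n=1$ being trivial. For general $k$, take the largest prime $q$ with $q^2+q+1\le k$ and add disjoint edges to the incidence graph. Since $q\sim\sqrt k$, we get $g_1^*(k)\sim k^{3/2}$. $\square$

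**Proposition 11** *For all $k\ge2$, we have $g_2(k)/125\le h_2(k)\le g_2(k)$.*

**Proof.** Let $L$ be homogeneous of dimension at most 2. By the proof of Proposition 2, a proper template of order 2 lying in $L$ is determined by the word $b_1a_1b_2\in L_3$. Hence $t(L)\le|L_3|\le g_2(k)$.

The lower bound is trivial for $k=2$. Otherwise, take disjoint alphabets $Y_1,Y_2,Y_3$ of size $\lfloor k/3\rfloor\ge k/5$, and give the letters of $Y_i$ level $i$. By averaging, there is a set $H\subseteq Y_1\times Y_2\times Y_3$ with no 3-box and with $|H|\ge g_2(k)/125$. The words $x^iy^jz^l$ with $xyz\in H$ and $i,j,l\ge0$ form a homogeneous language $L$, and $|L_n|\ge|H|\binom{n-1}2$.

Distinct letters of a word in $L$ appear in strictly increasing order of level. So if $V_1\times V_2\times V_3\subseteq L$ is a 3-box, then the largest level in $V_i$ strictly increases with $i$, and so does the smallest. This forces $V_i\subseteq Y_i$. The box then lies in $H$, a contradiction. $\square$

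Finally, for $d=1$ the subset need not be found by Ramsey's theorem: a random sample has no larger growth rate.

**Proposition 12** *Let $\mathcal F$ be a nonempty countable family of measurable $k$-valued functions on a probability space, of dimension at most 1. Let $x_1,x_2,\dots$ be independent random points of this space. Then*
$$\lim_{n\to\infty}\frac1n\,\mathbf E\,\bigl|\mathcal F|_{\{x_1,\dots,x_n\}}\bigr|\le g_1^*(k)-k .$$
*Equality holds for the step functions above with the uniform distribution on $[0,1]$.*

**Proof.** Write $f(i)$ for $f(x_i)$, so that $\mathcal F$ becomes a random family on $\mathbb N$ of dimension at most 1. For finite $S$, $i\notin S$ and $g\in\mathcal F|_S$, consider the set $\{f(i):f\in\mathcal F,\ f|_S=g\}$. Let $P(i,S)$ be the collection of these sets that have at least two elements.

As in the inductive proofs of [5, 9], the sets belonging to distinct $g,g'$ share at most one element. Otherwise we get a 2-box on $i$ and a point where $g$ and $g'$ differ. Thus adding $i$ to $S$ increases the number of restrictions by $w(P(i,S))$, where
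$$w(P)=\sum_{Y\in P}(|Y|-1).$$

If $S\subseteq S'$ and $i\notin S'$, every member of $P(i,S')$ is contained in a member of $P(i,S)$. This relation is a partial order on the finitely many antichains of subsets of $[k]$. Hence $P(i,S)$ has the same value $P_i$ for all $S$ containing a suitable finite set. By symmetry, the expected increase at the $n$th point is $\mathbf E\,w(P(1,\{2,\dots,n\}))$, which tends to $\mathbf E\,w(P_1)$. So the limit exists, and it suffices to show that $w(P_1)\le g_1^*(k)-k$ almost surely.

Suppose not. Then there are $m$ and $P$, with $w(P)>g_1^*(k)-k$, such that the event $P(1,\{2,\dots,m+1\})=P_1=P$ has probability $\varepsilon>0$. By symmetry, for each $i>m$ the event $P(i,[m])=P_i=P$ has probability $\varepsilon$. With probability at least $\varepsilon$, these events occur for all $i$ in some infinite set $I$. Fix such an outcome. Passing to an infinite subset of $I$, we may assume that each $Y\in P$ arises from the same $g_Y\in\mathcal F|_{[m]}$ for all $i\in I$.

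Let $\mathcal F_Y=\{f\in\mathcal F:f|_{[m]}=g_Y\}$. On $I$, these functions take values in $Y$. For finite $A\subset I$ and $i\in I\setminus A$, monotonicity gives $P(i,[m]\cup A)=P$. The member $Y$ of this collection must arise from an extension of $g_Y$, since no other member of $P$ contains $Y$. So adding $i$ to $A$ increases $|\mathcal F_Y|_A|$ by at least $|Y|-1$, and therefore $|\mathcal F_Y|_A|\ge(|Y|-1)|A|$.

For distinct $Y,Y'\in P$ we have $|Y\cap Y'|\le1$, so $\mathcal F_Y|_A$ and $\mathcal F_{Y'}|_A$ share at most one function. Hence every finite $A\subset I$ satisfies
$$\bigl|\mathcal F|_A\bigr|\ge w(P)\,|A|-\binom{|P|}2 .$$
For large $|A|$ this contradicts Proposition 10. The equality statement follows from the count in the proof of that proposition. $\square$

## References

[1] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik-Chervonenkis density in some theories without the independence property, I. arXiv:1109.5438, 2011.

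[2] R. S. Coulter, R. W. Matthews, and C. Timmons. Planar polynomials and an extremal problem of Fischer and Matoušek. *J. Comb. Theory, Ser. B*, 128:96–103, 2018.

[3] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2:183–190, 1964.

[4] C. Fang and R. Xu. On the maximum number of triangles in tripartite graphs with no 4-cycles between any two parts. arXiv:2609.06594, 2026.

[5] P. Fischer and J. Matoušek. A lower bound for families of Natarajan dimension d. *J. Comb. Theory, Ser. A*, 95:189–195, 2001.

[6] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

[7] V. Guingona and C. D. Hill. On VC-density over indiscernible sequences. arXiv:1108.2554, 2011.

[8] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over k-ary alphabets. arXiv:2604.12952, 2026.

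[9] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Comb. Theory, Ser. A*, 71:219–240, 1995.

[10] H. R. Johnson. Vapnik-Chervonenkis density on indiscernible sequences, stability, and the maximum property. arXiv:1302.5446, 2013.

[11] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[12] I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *J. Soc. Indust. Appl. Math.*, 8:300–304, 1960.

[13] I. Reiman. Über ein Problem von K. Zarankiewicz. *Acta Math. Acad. Sci. Hungar.*, 9:269–273, 1958.

[14] N. Sauer. On the density of families of sets. *J. Comb. Theory, Ser. A*, 13:145–147, 1972.
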